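\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\BO}[1]{\mathbf{#1}}
\newcommand{\Bo}[1]{\boldsymbol{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\numberwithin{equation}{section}

\begin{document}
\title{Local Asymptotics of P-splines via the Whittaker Smoother}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the central limit theorem of Xiao, Li, Apanasovich and Ruppert (2012) for P-splines of degree $p$ with a difference penalty of order $m$. The Gram matrix of the B-splines acts almost as the identity on slowly varying sequences. Replacing it by the identity gives the Whittaker smoother, whose kernel is explicit and free of $p$, and a geometric series controls the error of the replacement. One argument covers all degrees, in the interior and at the boundary. It also requires fewer knots than the original theorem.
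\end{abstract}

\section{Introduction}\label{sec:intro}
Consider observations
\[
y_i=\mu(x_i)+\epsilon_i,\qquad x_i=(i-1/2)/n,\qquad i=1,\dots,n,
\]
in which $\epsilon_i$ has mean zero and variance $\sigma^2(x_i)$. Fix integers $p\ge0$ and $m\ge1$. Given $K$, put $c=K+p$, let $B_k$ be the B-spline of degree $p$ with knots $(k-p-1)/K,\dots,k/K$, and write $\BO{B}(x)=\{B_1(x),\dots,B_c(x)\}^T$. For $0\le x<1$ these functions satisfy (de Boor, 1978)
\begin{equation}\label{eq:B}
B_k(x)\ge0,\qquad \sum_{k=1}^cB_k(x)=1,\qquad B_k(x)=0\ \text{ unless }\ 0<k-Kx\le p+1.
\end{equation}
The P-spline estimator of Eilers and Marx (1996) is $\hat\mu(x)=\BO{B}^T(x)\hat{\Bo\theta}$, where $\hat{\Bo\theta}$ is the minimizer of
\[
\sum_{i=1}^n\left\{y_i-\BO{B}^T(x_i)\Bo\theta\right\}^2+\lambda^*\sum_{k=m+1}^c(\Delta^m\theta_k)^2,
\qquad \Delta\theta_k=\theta_k-\theta_{k-1}.
\]
Let $\BO{B}$ be the $n\times c$ matrix with rows $\BO{B}^T(x_i)$, and define $\BO{D}$ by $\BO{D}\Bo\theta=(\Delta^m\theta_k)_{k=m+1}^c$. Set
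\[
M=n/K,\qquad \lambda=\lambda^*/M,\qquad \BO{G}=\BO{B}^T\BO{B}/M,\qquad \Bo\Lambda=\BO{G}+\lambda\BO{D}^T\BO{D}.
\]
The bandwidth is $h_n=\lambda^{1/(2m)}/K$, and it spans $L=Kh_n=\lambda^{1/(2m)}$ knot intervals. The normal equations give
\begin{equation}\label{eq:est}
\hat\mu(x)=\frac1{nh_n}\sum_{i=1}^n\cH_n(x,x_i)\,y_i,\qquad \cH_n(x,t)=L\,\BO{B}^T(x)\Bo\Lambda^{-1}\BO{B}(t).
\end{equation}

Xiao {\it et al.}\ (2012) work under the standing assumption that $M$ is an integer. Ours is weaker: \emph{either $M$ is an integer or $M\to\infty$}.

\section{Review of Earlier Work}\label{sec:review}
Silverman (1984) showed that a smoothing spline behaves like a kernel estimator. Li and Ruppert (2008) obtained the corresponding result for P-splines, with a limit distribution, when $p\le1$ and $m\le2$. Claeskens {\it et al.}\ (2009) distinguished a regime with few knots from one with many; we are concerned with the second.

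For general $p$ and $m$ we know of two routes to the limit distribution. Xiao {\it et al.}\ (2012) invert $\Bo\Lambda$ through its characteristic polynomial, which involves the entries of $\BO{G}$. They expand its roots as $\lambda\to\infty$, and then solve for interior and boundary coefficients, treating $p\le m$ and $p>m$ separately at each stage. Wang {\it et al.}\ (2009) convert the normal equations into a differential equation with a random remainder. They construct its Green's function separately for even and odd $m$, and treat $p=m$ before $p\ne m$. See also Wang {\it et al.}\ (2011), who compare P-splines with smoothing splines in the supremum norm.

More recently, Schwarz and Krivobokova (2016) used exponential splines and Fourier analysis to find the equivalent kernel, bias and variance away from the boundary for an integrated derivative penalty. Xiao (2019) studied risk bounds and local bias and variance for three types of penalized splines.

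Our proof borrows from three sources. The matrix $(\BO{I}+\lambda\BO{D}^T\BO{D})^{-1}$ is the smoother of Whittaker (1923), and its treatment by difference equations is classical (Henderson, 1924; Aitken, 1926). The form of solution used in Section~\ref{sec:whit}, a symmetric sum of geometric sequences plus a one-sided correction, is the one used by Li and Ruppert (2008) and Xiao {\it et al.}\ (2012). Expanding a weight function in a series around a kernel with an exponential envelope is the method of Nychka (1995) for smoothing splines; weighted matrix norms like ours are also standard (Jaffard, 1990). What we add is to expand around the \emph{discrete} Whittaker kernel. The penalty is then handled exactly, and $\BO{G}$ enters only through its nonnegativity, band structure and row sums. Together with polynomial reproduction for the bias, this leaves only a first-order approximation to prove.

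Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} approximates $\Bo\Lambda^{-1}$, and Section~\ref{sec:asym} deduces the limit theorems. An example with $p=0$ is given in Section~\ref{sec:example} and some comments in Section~\ref{sec:disc}. Two routine facts on B-splines are collected in Section~\ref{sec:lemmas}.

\section{Main Results}\label{sec:main}
We write $a\sim b$ if $a/b\to1$. All $O$ and $o$ terms are uniform in the indices and arguments that accompany them.

\begin{defi}
Let $\psi_1,\dots,\psi_m$ be the solutions of $\psi^{2m}=(-1)^{m+1}$ in the right half-plane, and put $\gamma=\frac13\min_\nu\mathrm{Re}\,\psi_\nu>0$. Let $\BO{r}(u)=(e^{-\psi_1u},\dots,e^{-\psi_mu})^T$. Define two $m\times m$ matrices, with rows $\ell=m,\dots,2m-1$ and columns $\nu=1,\dots,m$, by
\[
\Bo\Psi_1=\big(\psi_\nu^{\ell}\big),\qquad \Bo\Psi_2=\big((-\psi_\nu)^{\ell+1}\big).
\]
The interior kernel and its boundary correction are
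\[
H_m(u)=\frac1{2m}\sum_{\nu=1}^m\psi_\nu e^{-\psi_\nu|u|},\qquad
H_{b,m}(u,v)=\frac1{2m}\BO{r}^T(v)\Bo\Psi_1^{-1}\Bo\Psi_2\BO{r}(u).
\]
For $u,v\ge0$ we set $\cH(u,v)=H_m(u-v)+H_{b,m}(u,v)$.
\end{defi}

The matrix $\Bo\Psi_1$ is invertible, being a Vandermonde matrix with rescaled columns. The kernels are real because conjugation only permutes the $\psi_\nu$. Since $\cH$ is a linear combination of the functions $e^{-\psi_\nu|u-v|}$ and $e^{-\psi_\nu u-\psi_{\nu'}v}$,
\begin{equation}\label{eq:H}
\cH(u,v)=O(1)\,e^{-2\gamma|u-v|},\qquad \cH(u',v')-\cH(u,v)=O(\varepsilon)\,e^{-2\gamma|u-v|}
\end{equation}
whenever $|u-u'|+|v-v'|\le\varepsilon\le1$.

\begin{prop}\label{prop:kernel}
Suppose that $Kh_n\to\infty$ and $h_n=O(n^{-\alpha})$ for some $\alpha>0$. Fix $\eta\in(0,1)$. Then $\Bo\Lambda$ is invertible for large $n$, and for $x\in[0,\eta]$ and $t\in[0,1)$,
\[
\cH_n(x,t)=\cH(x/h_n,t/h_n)+o(1)\,e^{-\gamma|x-t|/h_n}.
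\]
\end{prop}

The limit theorems use the following conditions.
\begin{enumerate}
\item The errors $\epsilon_1,\dots,\epsilon_n$ are independent.
\item The moments $\mathrm{E}|y_i|^{2+\delta}$ are uniformly bounded for some $\delta>0$.
\item The function $\sigma^2$ is continuous on $[0,1]$.
\end{enumerate}

\begin{thm}\label{thm:int}
Let conditions 1--3 hold, and let $\mu^{(2m)}$ be continuous on $[0,1]$. Let $h_n\sim hn^{-1/(4m+1)}$ and $K\sim Cn^\tau$, where $h,C>0$ and
\begin{equation}\label{eq:tau}
\tau>\frac{\max\{1,\,2m/(p+1)\}}{4m+1}.
\end{equation}
Then, at each fixed $x\in(0,1)$,
\[
n^{2m/(4m+1)}\{\hat\mu(x)-\mu(x)\}\Rightarrow
N\left\{(-1)^{m+1}h^{2m}\mu^{(2m)}(x),\ \frac{\sigma^2(x)}h\int H_m^2(u)\,\mathrm{d}u\right\}.
\]
\end{thm}

\begin{rem}
This is Theorem~3.1 of Xiao {\it et al.}\ (2012), who assume $\tau>(m+1)/(4m+1)$. Their condition is strictly stronger than (\ref{eq:tau}) for every $p\ge1$. For cubic splines with $m=2$, for instance, it reads $\tau>1/3$, while (\ref{eq:tau}) reads $\tau>1/9$. The two conditions agree if $p=0$ and $m=1$. Their proof needs $p\ge1$ (see their Lemma~9.3), and Section~\ref{sec:example} shows that for $p=0$ and $m\ge2$ the conclusion can fail under their condition.
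\end{rem}

\begin{thm}\label{thm:bdry}
Let conditions 1--3 hold, and let $\mu^{(m)}$ be continuous on $[0,1]$. Let $h_n\sim hn^{-1/(2m+1)}$ and $K\sim Cn^\tau$, where $h,C>0$ and $\tau>\max\{1,m/(p+1)\}/(2m+1)$. Suppose that $x\ge0$ varies with $n$ so that $x/h_n\to c_x<\infty$, and put $H_*(u)=H_m(u)+H_{b,m}(c_x,c_x-u)$. Then
\[
n^{m/(2m+1)}\{\hat\mu(x)-\mu(x)\}\Rightarrow N(\tilde\mu_0,V_0),
\]
where
\[
\tilde\mu_0=\frac{(-h)^m\mu^{(m)}(0)}{m!}\int_{-\infty}^{c_x}u^mH_*(u)\,\mathrm{d}u,\qquad
V_0=\frac{\sigma^2(0)}h\int_{-\infty}^{c_x}H_*^2(u)\,\mathrm{d}u.
\]
\end{thm}

\begin{rem}
This contains Theorem~3.2 of Xiao {\it et al.}\ (2012), where $p\ge1$ and $\tau>(m+1)/(2m+1)$. We have corrected three misprints in their statements. Both limiting variances there lack the factor $1/h$, which is present in their proofs through $(nh_n)^{-1}$. The boundary bias lacks the Taylor coefficient $1/m!$. Finally, the signs in $\Bo\Psi_2$ alternate by row, as in their equation (4.29), and not by column.
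\end{rem}

\section{Preliminary Derivation}\label{sec:prelim}
We first solve the problem with $\BO{I}$ in place of $\BO{G}$ and with only one boundary. Then we restore $\BO{G}$ and the other boundary.

Let $\BO{1}_j$ be the sequence on $\mathbb{Z}$ that is $1$ at $j$ and $0$ elsewhere. If $v$ is a sequence on $\mathbb{Z}$ and $\BO{v}=\{v(1),\dots,v(c)\}^T$, then
\[
(\BO{D}^T\BO{D}\BO{v})_j=\sum_{r=m+1}^c\Delta^mv(r)\,\Delta^m\BO{1}_j(r).
\]
The summand vanishes unless $j\le r\le j+m$. Whenever the sum may be extended to all $r\in\mathbb{Z}$, summation by parts gives
\begin{equation}\label{eq:DD}
(\BO{D}^T\BO{D}\BO{v})_j=(-1)^m\Delta^{2m}v(j+m).
\end{equation}
Thus (\ref{eq:DD}) always holds for $m<j\le c-m$. It holds for $1\le j\le m$ as well if $\Delta^mv(r)=0$ for $r=1,\dots,m$.

\subsection{Derivation of the Whittaker kernel}\label{sec:whit}
Define $\cA v(j)=v(j)+(-1)^m\lambda\Delta^{2m}v(j+m)$.

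\begin{prop}\label{prop:whit}
For large $L$ there are sequences $w_1,w_2,\dots$ on $\mathbb{Z}$ such that
\begin{enumerate}
\item[(a)] $\cA w_k=\BO{1}_k$;
\item[(b)] $\Delta^mw_k(r)=0$ for $r=1,\dots,m$;
\item[(c)] $Lw_k(j)=\cH(k/L,j/L)+O(L^{-1})\,e^{-2\gamma|j-k|/L}$ for $j,k\ge1$.
\end{enumerate}
\end{prop}

\noindent{\it Proof of Proposition~\ref{prop:whit}:}
Let $z_\nu$ be the solution near zero of $2\sinh(z_\nu/2)=\psi_\nu/L$. The numbers $\xi_\nu=2\cosh z_\nu-2=\psi_\nu^2/L^2$ are the $m$ distinct roots of $1+\lambda(-\xi)^m=0$. A central second difference multiplies $e^{\pm z_\nu j}$ by $\xi_\nu$, so $\cA$ annihilates these sequences. Put
\[
\phi(j)=\frac1m\sum_{\nu=1}^m\tanh(z_\nu/2)\,e^{z_\nu j},\qquad \kappa(j)=\phi(-|j|).
\]
The quantities $P_j=2\tanh(z_\nu/2)\sinh(jz_\nu)$ satisfy $P_0=0$, $P_1=\xi_\nu$ and $P_{j+1}=(\xi_\nu+2)P_j-P_{j-1}$. So for $j\ge1$, $P_j$ is a monic polynomial in $\xi_\nu$ of degree $j$ without constant term. Its average over $\nu$ is $\phi(j)-\phi(-j)$. The average of $\xi_\nu^j$ is $0$ for $0<j<m$, and is $(-1)^{m+1}/\lambda$ for $j=m$. Therefore
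\begin{equation}\label{eq:match}
\kappa(j)=\phi(j)\quad\text{for all }j<m,\qquad \kappa(m)=\phi(m)+(-1)^m/\lambda.
\end{equation}
As $\cA\phi=0$, this gives $\cA\kappa(j)=0$ for $j<0$ and $\cA\kappa(0)=1$. By symmetry, $\cA\kappa=\BO{1}_0$. Hence (a) holds for
\[
w_k(j)=\kappa(j-k)+\sum_{\nu=1}^ma_{k,\nu}\,e^{-z_\nu(j-m)},
\]
whatever the vector $\BO{a}_k=(a_{k,1},\dots,a_{k,m})^T$.

Condition (b) is equivalent to $\Delta^\ell w_k(m)=0$ for $\ell=m,\dots,2m-1$. These differences involve only $j\le m$, where $\kappa(j-k)=\phi(j-k)$ by (\ref{eq:match}). So (b) is the linear system
\begin{equation}\label{eq:system}
\sum_{\nu=1}^m(1-e^{z_\nu})^\ell a_{k,\nu}
=-\frac1m\sum_{\nu=1}^m\tanh(z_\nu/2)(1-e^{-z_\nu})^\ell e^{-z_\nu(k-m)},\qquad m\le \ell<2m.
\end{equation}
Since $Lz_\nu=\psi_\nu+O(L^{-2})$, each of $L(e^{z_\nu}-1)$, $L(1-e^{-z_\nu})$ and $2L\tanh(z_\nu/2)$ equals $\psi_\nu+O(L^{-1})$. After multiplication by $2m(-1)^\ell L^{\ell+1}$, system (\ref{eq:system}) becomes
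\[
\{\Bo\Psi_1+O(L^{-1})\}\,2mL\,\BO{a}_k=\{\Bo\Psi_2+O(L^{-1})\}\,(e^{-z_1k},\dots,e^{-z_mk})^T.
\]
It has a unique solution for large $L$, which proves (b). With this solution,
\[
2mLw_k(j)=\sum_\nu\{\psi_\nu+O(L^{-1})\}e^{-z_\nu|j-k|}
+\sum_{\nu,\nu'}\{(\Bo\Psi_1^{-1}\Bo\Psi_2)_{\nu\nu'}+O(L^{-1})\}e^{-z_\nu j-z_{\nu'}k}.
\]
Because $\mathrm{Re}\,\psi_\nu\ge3\gamma$, the mean value inequality gives $e^{-z_\nu j}=e^{-\psi_\nu j/L}+O(L^{-2})e^{-2\gamma j/L}$ for $j\ge0$. Substituting this and using $j+k\ge|j-k|$ proves (c). \qed

\subsection{Derivation of $\Bo\Lambda^{-1}$}\label{sec:inverse}
\begin{prop}\label{prop:inverse}
Under the assumptions of Proposition~\ref{prop:kernel}, $\Bo\Lambda$ is invertible for large $n$, and
\[
L(\Bo\Lambda^{-1})_{jk}=\cH(k/L,j/L)+o(1)\,e^{-\gamma|j-k|/L},\qquad 1\le j\le c,\quad 1\le k\le\eta c.
\]
\end{prop}

\noindent{\it Proof of Proposition~\ref{prop:inverse}:}
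Define a $c\times c$ matrix $\BO{W}$ by $W_{jk}=w_k(j)$ for $k\le\eta c$, and by the mirror image $W_{jk}=w_{c+1-k}(c+1-j)$ for $k>\eta c$. By (c) and (\ref{eq:H}),
\begin{equation}\label{eq:W}
W_{jk}=O(L^{-1})\,e^{-2\gamma|j-k|/L},\qquad
W_{rk}-W_{jk}=O(L^{-2})\,e^{-2\gamma|j-k|/L}\quad\text{if }|r-j|\le p.
\end{equation}
We show that $\BO{W}$ nearly inverts $\Bo\Lambda$ in the norm
\[
\|\BO{A}\|=\max_k\sum_j|A_{jk}|\,e^{\gamma|j-k|/L},
\]
which is submultiplicative by the triangle inequality. Write
\[
\Bo\Lambda\BO{W}-\BO{I}=\BO{F}+(\BO{G}-\BO{I})\BO{W},\qquad \BO{F}=(\BO{I}+\lambda\BO{D}^T\BO{D})\BO{W}-\BO{I}.
\]

If $k\le\eta c$, then (a), (b) and (\ref{eq:DD}) show that column $k$ of $\BO{F}$ vanishes outside the last $m$ rows. Reversing the indices leaves $\BO{D}^T\BO{D}$ unchanged, so the other columns vanish outside the first $m$ rows. Each remaining entry has $|j-k|\ge c\min(\eta,1-\eta)-m$, and is $O(\lambda)e^{-2\gamma|j-k|/L}$ by (\ref{eq:W}). Hence
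\[
\|\BO{F}\|=O(\lambda)\,e^{-\gamma\min(\eta,1-\eta)/h_n}\to0,
\]
because $\lambda=O(n^{2m})$ and $h_n=O(n^{-\alpha})$.

By Lemma~\ref{lem:gram}, $\BO{G}$ is nonnegative, $G_{jr}=0$ for $|r-j|>p$, and the row sums $g_j$ are bounded. So (\ref{eq:W}) gives
\begin{align*}
\{(\BO{G}-\BO{I})\BO{W}\}_{jk}&=\sum_rG_{jr}(W_{rk}-W_{jk})+(g_j-1)W_{jk}\\
&=O\left(L^{-2}+L^{-1}|g_j-1|\right)e^{-2\gamma|j-k|/L}.
\end{align*}
The same lemma gives $g_j-1=o(1)$ for all but $2p$ values of $j$. Since $\sum_je^{-\gamma|j-k|/L}=O(L)$, we obtain $\|(\BO{G}-\BO{I})\BO{W}\|=O(L^{-1})+o(1)\to0$.

Thus $\Bo\Lambda\BO{W}=\BO{I}-\BO{R}$ with $\|\BO{R}\|\to0$. For large $n$ it follows that $\Bo\Lambda$ is invertible and
\[
\Bo\Lambda^{-1}=\BO{W}+\BO{W}\BO{Q},\qquad \BO{Q}=\BO{R}+\BO{R}^2+\cdots,\qquad \|\BO{Q}\|\to0.
\]
By (\ref{eq:W}),
\[
L|(\BO{W}\BO{Q})_{jk}|\le O(1)\sum_re^{-\gamma|j-r|/L}|Q_{rk}|\le O(1)\,\|\BO{Q}\|\,e^{-\gamma|j-k|/L}.
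\]
Combining this with (c) completes the proof. \qed

\section{Derivation of the Limit Distributions}\label{sec:asym}
\noindent{\it Proof of Proposition~\ref{prop:kernel}:}
By (\ref{eq:B}) and the symmetry of $\Bo\Lambda$, $\cH_n(x,t)$ is a convex combination of entries $L(\Bo\Lambda^{-1})_{jk}$ with $k/L=x/h_n+O(L^{-1})$ and $j/L=t/h_n+O(L^{-1})$. Apply Proposition~\ref{prop:inverse}, with $(1+\eta)/2$ in place of $\eta$, and then (\ref{eq:H}). \qed

\subsection{A Common Expansion}
The following notation lets us treat the two theorems together.
\begin{center}
\begin{tabular}{lcccc}
 & $d$ & $x_0$ & $J$ & $H(u)$\\ \hline
Theorem~\ref{thm:int} & $2m$ & $x$ & $\mathbb{R}$ & $H_m(u)$\\
Theorem~\ref{thm:bdry} & $m$ & $0$ & $(-\infty,c_x)$ & $H_*(u)$
\end{tabular}
\end{center}
In both cases $h_n\sim hn^{-1/(2d+1)}$, and the condition on $\tau$ says that
\begin{equation}\label{eq:rates}
Kh_n\to\infty,\qquad K^{-p-1}=o(h_n^d).
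\end{equation}
Let $q$ be the Taylor polynomial of $\mu$ at $x$ of degree $d-1$; its coefficients are bounded in $n$. Lemma~\ref{lem:poly} provides a spline $s=\BO{B}^T(\cdot)\Bo\theta$ with $s-q=O(K^{-p-1})$ on $[0,1)$, where $\theta_k$ is bounded and is a polynomial in $k$ of degree less than $d$. Put
\[
\beta_n=\lambda\,\BO{B}^T(x)\Bo\Lambda^{-1}\BO{D}^T\BO{D}\Bo\theta.
\]

\begin{prop}\label{prop:clt}
Under the assumptions of either theorem,
\[
n^{d/(2d+1)}\{\hat\mu(x)-\mu(x)+\beta_n\}\Rightarrow
N\left\{\frac{(-h)^d\mu^{(d)}(x_0)}{d!}\int_Ju^dH(u)\,\mathrm{d}u,\ \frac{\sigma^2(x_0)}h\int_JH^2(u)\,\mathrm{d}u\right\}.
\]
\end{prop}

\noindent{\it Proof of Proposition~\ref{prop:clt}:}
Put $u_i=(x-x_i)/h_n$ and $\omega_i=\cH_n(x,x_i)/(nh_n)$, so that $\hat\mu(x)=\sum_i\omega_iy_i$. The $u_i$ have spacing $(nh_n)^{-1}\to0$. Consider the step function equal to $\cH_n(x,x_i)$ on the interval of that length centered at $u_i$, $1\le i\le n$, and zero elsewhere. By Proposition~\ref{prop:kernel} and (\ref{eq:H}), it is $O(e^{-\gamma|u|})$ and converges almost everywhere to $H$ on $J$ and to $0$ off $J$. In the interior case we use here that $H_{b,m}(x/h_n,\cdot)\to0$ uniformly. In particular, $\sum_i|\omega_i|=O(1)$ and $\max_i|\omega_i|=O\{(nh_n)^{-1}\}$. We treat in turn the three terms of
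\[
y_i=\epsilon_i+\{\mu(x_i)-q(x_i)\}+q(x_i).
\]

For the errors, dominated convergence gives
\begin{equation}\label{eq:var}
nh_n\sum_i\omega_i^2\sigma^2(x_i)\to\sigma^2(x_0)\int_JH^2(u)\,\mathrm{d}u.
\end{equation}
Also $\sum_i\mathrm{E}|(nh_n)^{1/2}\omega_i\epsilon_i|^{2+\delta}=O\{(nh_n)^{-\delta/2}\}$. By Lyapunov's theorem, $(nh_n)^{1/2}\sum_i\omega_i\epsilon_i$ converges to the centered normal law whose variance is the limit in (\ref{eq:var}). If that limit is zero, this follows from Chebyshev's inequality instead.

The Taylor remainder is $\mu(x_i)-q(x_i)=(-h_nu_i)^d\mu^{(d)}(\zeta_i)/d!$ for some $\zeta_i$ between $x$ and $x_i$. By dominated convergence again,
\[
h_n^{-d}\sum_i\omega_i\{\mu(x_i)-q(x_i)\}\to\frac{(-1)^d\mu^{(d)}(x_0)}{d!}\int_Ju^dH(u)\,\mathrm{d}u.
\]

For the polynomial, (\ref{eq:est}) and $\BO{G}=\Bo\Lambda-\lambda\BO{D}^T\BO{D}$ give the identity
\[
\sum_i\omega_is(x_i)=\BO{B}^T(x)\Bo\Lambda^{-1}\BO{G}\Bo\theta=s(x)-\beta_n.
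\]
Replacing $s$ by $q$ on both sides costs $O(K^{-p-1})$. As $q(x)=\mu(x)$, (\ref{eq:rates}) yields
\[
\sum_i\omega_iq(x_i)=\mu(x)-\beta_n+o(h_n^d).
\]
Now add the three terms, and use $n^{d/(2d+1)}\sim(nh_n/h)^{1/2}\sim(h/h_n)^d$. \qed

\subsection{The Interior Case}
\noindent{\it Proof of Theorem~\ref{thm:int}:}
Here $\theta_k$ has degree less than $2m$. By (\ref{eq:DD}), the bounded vector $\BO{D}^T\BO{D}\Bo\theta$ vanishes outside its first $m$ and last $m$ entries. Proposition~\ref{prop:inverse} with $\eta>x$, together with (\ref{eq:B}) and (\ref{eq:H}), gives $\beta_n=O(\lambda)e^{-\gamma\min(x,1-x)/h_n}$. This tends to zero faster than any power of $n$. The theorem now follows from Proposition~\ref{prop:clt}, since
\[
\frac1{(2m)!}\int u^{2m}H_m(u)\,\mathrm{d}u
=\frac1m\sum_{\nu=1}^m\psi_\nu\int_0^\infty\frac{u^{2m}}{(2m)!}e^{-\psi_\nu u}\,\mathrm{d}u
=\frac1m\sum_{\nu=1}^m\psi_\nu^{-2m}
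\]
and each $\psi_\nu^{-2m}$ equals $(-1)^{m+1}$. \qed

\subsection{The Boundary Case}
\noindent{\it Proof of Theorem~\ref{thm:bdry}:}
Here $\theta_k$ has degree less than $m$, so $\BO{D}\Bo\theta=\BO{0}$ and $\beta_n=0$. Proposition~\ref{prop:clt} is then the assertion of the theorem. \qed

\section{An Example}\label{sec:example}
Piecewise constant splines show why the condition on the knots must involve $p$. Let $p=0$, $m\ge2$ and $\mu(t)=t$, with $M$ an integer. Then $\BO{G}=\BO{I}$, and $\BO{B}^T\mathrm{E}(y_1,\dots,y_n)^T/M$ is the vector of midpoints $(k-1/2)/K$. This vector is annihilated by $\BO{D}$, so it equals $\mathrm{E}\hat{\Bo\theta}$. Hence, for some integer $k$,
\[
|\mathrm{E}\hat\mu(1/3)-\mu(1/3)|=\frac{|6k-3-2K|}{6K}\ge\frac1{6K}.
\]
Take $h_n$ as in Theorem~\ref{thm:int} and $(m+1)/(4m+1)<\tau<2m/(4m+1)$; one instance is $m=2$, $n=N^5$ and $K=N^2$. After scaling by $n^{2m/(4m+1)}$ the bias diverges. The variance stays bounded by (\ref{eq:var}), whose proof does not use the second part of (\ref{eq:rates}). So there is no limit distribution, and the threshold $2m/(4m+1)$ given by (\ref{eq:tau}) cannot be lowered in this case.

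\section{Discussion}\label{sec:disc}
The proof is short for two reasons. First, $\BO{G}$ is removed before any difference equation is solved. The characteristic roots $e^{\pm z_\nu}$ and the interior coefficients $\tanh(z_\nu/2)/m$ are then known exactly, and no case distinction on $p$ or $m$ arises. The geometric series that restores $\BO{G}$ also proves that $\Bo\Lambda$ is invertible. No eigenvalue bound for $\BO{G}$, and no prior bound for $\Bo\Lambda^{-1}$, has to be imported.

Second, the kernel approximation is applied to the Taylor remainder of $\mu$, which is already of the size of the bias. An error of $o(1)$ in the kernel is therefore enough, and the lower moments of $H_m$ and $H_*$ need not be computed. Xiao {\it et al.}\ (2012) apply their approximation to $\mu$ itself. In the interior they therefore need the second-order bound $O\{(Kh_n)^{-2}\}$ of their Proposition~3.1, which we neither use nor reprove. Making that bound $o(h_n^{2m})$ is what leads to their condition $\tau>(m+1)/(4m+1)$. Our conditions (\ref{eq:rates}) ask only that a bandwidth contain many knots and that the spline approximation error be smaller than the smoothing bias. These two sources of bias also appear in Claeskens {\it et al.}\ (2009) and Schwarz and Krivobokova (2016). We have not considered irregular designs.

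\section{Two Lemmas}\label{sec:lemmas}
\begin{lem}\label{lem:gram}
The entries of $\BO{G}$ are nonnegative, and $G_{jr}=0$ for $|j-r|>p$. The row sums satisfy $g_j=O(1)$ for all $j$, and $g_j=1+o(1)$ for $p<j\le K$.
\end{lem}
\noindent{\it Proof of Lemma~\ref{lem:gram}:}
The first sentence follows from (\ref{eq:B}), as does $g_j=M^{-1}\sum_iB_j(x_i)$. The total variation of $B_j$ depends only on $p$, so comparing the sum with an integral gives $g_j=K\int_0^1B_j+O(1/M)$. Since $\int_{\mathbb{R}}B_j=1/K$, the $g_j$ are bounded. For $p<j\le K$ the support of $B_j$ lies in $[0,1]$, so $g_j=1+O(1/M)$. This settles the case $M\to\infty$. If $M$ is an integer, the $x_i$ form $M$ arithmetic progressions with step $1/K$. For these $j$, the values of $B_j$ along each progression sum to one, because the translates of $B_j$ by multiples of $1/K$ sum to one. So $g_j=1$. \qed

\begin{lem}\label{lem:poly}
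Let $q$ be a polynomial of degree less than $d$ with bounded coefficients. There are $\theta_1,\dots,\theta_c=O(1)$, given by a polynomial in $k$ of degree less than $d$, such that $\sum_k\theta_kB_k(t)=q(t)+O(K^{-p-1})$ for $0\le t<1$.
\end{lem}
\noindent{\it Proof of Lemma~\ref{lem:poly}:}
We use the formula of de Boor and Fix (1973) for B-spline coefficients. For equally spaced knots it provides constants $b_0,\dots,b_p$, depending only on $p$, such that every polynomial $f$ of degree at most $p$ satisfies
\[
f=\sum_{k=1}^c\theta_k(f)B_k\ \text{ on }[0,1),\qquad\text{where}\quad \theta_k(f)=\sum_{\ell=0}^pb_\ell K^{-\ell}f^{(\ell)}(k/K).
\]
Take $\theta_k=\theta_k(q)$, which is bounded and has the required degree in $k$. Given $t$, let $f$ be the Taylor polynomial of $q$ at $t$ of degree $p$. Then $\sum_k\theta_kB_k(t)-q(t)=\sum_k\theta_k(q-f)B_k(t)$. If $B_k(t)\ne0$, then $|k/K-t|\le(p+1)/K$, so $(q-f)^{(\ell)}(k/K)=O(K^{\ell-p-1})$ and $\theta_k(q-f)=O(K^{-p-1})$. The claim follows from (\ref{eq:B}). \qed

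\section*{References}
\begin{description}
\item[] \textsc{Aitken, A.C.} (1926), ``On the theory of graduation,'' \textit{Proc. Roy. Soc. Edinburgh}, 46, 36--45.

\item[] \textsc{Claeskens, G., Krivobokova, T.} and \textsc{Opsomer, J.D.} (2009), ``Asymptotic properties of penalized spline estimators,'' \textit{Biometrika}, 96, 529--544.

\item[] de \textsc{Boor, C.} (1978), \textit{A Practical Guide to Splines}, New York: Springer.

\item[] de \textsc{Boor, C.} and \textsc{Fix, G.J.} (1973), ``Spline approximation by quasiinterpolants,'' \textit{J. Approx. Theory}, 8, 19--45.

\item[] \textsc{Eilers, P.H.C.} and \textsc{Marx, B.D.} (1996), ``Flexible smoothing with B-splines and penalties,'' \textit{Statist. Sci.}, 11, 89--121.

\item[] \textsc{Henderson, R.} (1924), ``A new method of graduation,'' \textit{Trans. Actuarial Soc. Amer.}, 25, 29--40.

\item[] \textsc{Jaffard, S.} (1990), ``Propri\'et\'es des matrices `bien localis\'ees' pr\`es de leur diagonale et quelques applications,'' \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7, 461--476.

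\item[] \textsc{Li, Y.} and \textsc{Ruppert, D.} (2008), ``On the asymptotics of penalized splines,'' \textit{Biometrika}, 95, 415--436.

\item[] \textsc{Nychka, D.} (1995), ``Splines as local smoothers,'' \textit{Ann. Statist.}, 23, 1175--1197.

\item[] \textsc{Schwarz, K.} and \textsc{Krivobokova, T.} (2016), ``A unified framework for spline estimators,'' \textit{Biometrika}, 103, 121--131; arXiv:1602.06318.

\item[] \textsc{Silverman, B.W.} (1984), ``Spline smoothing: the equivalent variable kernel method,'' \textit{Ann. Statist.}, 12, 898--916.

\item[] \textsc{Wang, X., Shen, J.} and \textsc{Ruppert, D.} (2009), ``Local asymptotics of P-spline smoothing,'' arXiv:0912.1824.

\item[] \textsc{Wang, X., Shen, J.} and \textsc{Ruppert, D.} (2011), ``On the asymptotics of penalized spline smoothing,'' \textit{Electron. J. Statist.}, 5, 1--17.

\item[] \textsc{Whittaker, E.T.} (1923), ``On a new method of graduation,'' \textit{Proc. Edinburgh Math. Soc.}, 41, 63--75.

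\item[] \textsc{Xiao, L.} (2019), ``Asymptotic theory of penalized splines,'' \textit{Electron. J. Statist.}, 13, 747--794.

\item[] \textsc{Xiao, L., Li, Y., Apanasovich, T.V.} and \textsc{Ruppert, D.} (2012), ``Local asymptotics of P-splines,'' arXiv:1201.0708, version dated June 7, 2012.
\end{description}

\end{document}
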